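# Exact Budgets for Submodular Maximization over Common Bases of Two Matroids: Application to Budgeted Fair Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Given two matroids of rank $K$, a monotone submodular function, and one knapsack constraint, we look for a common base of maximum value within the budget. This problem contains budgeted fair selection with an additional matroid constraint, or with quotas on two attributes. No element can be dropped from a base, so the usual repairs for a small overspend fail. We show that, in the offline oracle model, the problem reduces to directed submodular orienteering with only a constant-factor loss and with every constraint satisfied exactly. A lossless reduction holds in the other direction. Combined with the orienteering algorithm of a recent preprint, this gives a polynomial-time $\Omega(1/\log K)$ approximation, matching the order of the best guarantee we know without a budget. For fair selection with $h$ groups, the ratio is $\Omega(1/\log(h+1))$. For nonnegative additive objectives, we obtain a deterministic constant-factor approximation for arbitrary matroids and binary-encoded weights, with no orienteering subroutine. The main tool is a rounding theorem for half-integral points of the common base polytope.

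## 1 Introduction

Fair submodular maximization under a knapsack (FSMK) asks for a valuable set that fits a budget and meets a lower and an upper quota in each of $h$ disjoint groups. Anonymous (2026) approaches it by starting from the cheapest fair set and spending the residual budget on additions and replacements. These operations have nonnegative costs, and any of them can be undone separately. This gives constant-factor approximations with exact feasibility, and that paper suggests that the approach may extend to other problems with fairness constraints.

We ask how far exact feasibility can be taken. A campaign may have quotas on both region and age, or its selected set may have to be independent in a matroid. In either case, the feasible sets become the common bases of two matroids that fit the budget. This is a natural limit: with a third matroid or a second budget, even feasibility is NP-hard, by reductions from three-dimensional matching and from Partition.

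The second matroid turns operations into alternating cycles. One cycle may carry all the value and use the entire residual budget. If it overspends by a single unit, there is nothing to undo. Thus even an algorithm with an arbitrarily small budget violation does not directly yield a feasible set of any value.

**Contributions.** We prove three results, all offline.

First, every half-integral point of the common base polytope can be rounded to a common base that keeps a constant fraction of the value of its support. The cost above the cheapest base at most doubles (Theorem 3.1).

Second, the exact problem reduces, with constant loss, to a version in which the benchmark leaves a constant fraction of the residual budget unused (Theorem 4.1). The reduction cuts a valuable cycle into two paths, optimizes one, and replaces the other by its cheapest alternative.

Third, a local search solves the version with slack using an orienteering subroutine. This gives our main result, Theorem 5.2, summarized in Table 1. We know of no earlier polynomial-time polylogarithmic approximation for this problem, or of an earlier constant factor for additive objectives over general matroids. Our constants are large, and we do not improve the ratio for plain FSMK.

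**Table 1:** Guarantees with exact feasibility. Objectives are monotone submodular except in the last row.

| Work | Constraints | Approximation | Time |
|---|---|---|---|
| Anonymous (2026) | quotas, budget | $0.387-O(\varepsilon)$ | polynomial |
| Chekuri et al. (2026) | common base, no budget | $\Omega(1/\log K)$ | polynomial† |
| arXiv:2612.42921 | common base, budget | $1-1/e-\varepsilon$ | exponential in $K$ |
| This paper | common base, budget | $\Omega(1/\log K)$ | polynomial† |
| This paper | quotas, matroid, budget | $\Omega(1/\log(h+1))$ | polynomial† |
| This paper, additive | common base, budget | $\Omega(1)$ | polynomial |

† Using the orienteering algorithm of arXiv:2612.31745. With Chekuri & Pál (2005) instead, the time is quasi-polynomial.

**Related work.** FSMK was studied by Cui et al. (2024) and Li et al. (2025), and quotas with a matroid by El Halabi et al. (2023). Closest to our work, Chekuri et al. (2026) reduce submodular maximization over common bases, without a budget, to submodular orienteering. Section 5 builds on that connection and on the density threshold of Anonymous (2026). Fractional decompositions of exchange cycles go back to Lee et al. (2010).

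For additive objectives, Berger et al. (2011) give an approximation scheme for budgeted common *independent sets*. Like them, we examine the polytope edge that contains a Lagrangian optimum, but their repair deletes elements. Randomized algebraic methods handle linearly represented matroids in pseudo-polynomial time (Camerini et al., 1992). Dürr et al. (2023) obtain a constant factor for bipartite perfect matchings when value and cost both count the red edges. Replacing part of a route by a shortest path to pay for approximating the rest is the minimum-excess idea of Blum et al. (2007). Section 3 is what lets us apply it to matroids.

## 2 Problem and Preliminaries

Let $M_1,M_2$ be matroids of rank $K\ge2$ on a set $N$ of size $n$, given by independence oracles, with rank functions $r_1,r_2$. Let $f$ be monotone and submodular with $f(\varnothing)=0$, given by a value oracle. We write $f(T\mid S)=f(S\cup T)-f(S)$ and $x(U)=\sum_{e\in U}x_e$. The weights $w$ and the budget $B$ are integers in binary.

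**Definition 2.1 (Budgeted common base, BCB).** The problem is

$$\max f(S)\quad\text{subject to}\quad S\text{ is a base of }M_1\text{ and of }M_2,\qquad w(S)\le B.$$

Let $C$ be a minimum-weight common base. The instance is feasible exactly when $C$ exists and $R=B-w(C)\ge0$, which we assume. Let $O$ be optimal and $\mathrm{opt}=f(O)>0$. Define

$$P_i=\{x: x(U)\le r_i(U)\ \ \forall U\subseteq N,\ \ x(N)=K\},\qquad P=P_1\cap P_2 .$$

The *excess* of a vector is $c(x)=w\cdot x-w(C)$, and $c(S)=c(\mathbf 1_S)$. It is affine and nonnegative on $P$.

The *linearization* of $f$ on $U=\{e_1,\dots,e_m\}$ is given by $p(e_j)=f(e_j\mid e_1,\dots,e_{j-1})$, with $p=0$ outside $U$. It satisfies $p\ge0$, $p(N)=f(U)$, and $p(A)\le f(A)$ for all $A$.

**Fair selection specialization.** Suppose $S$ must be a base of a rank-$k$ matroid $M$ and satisfy $\ell_i\le|S\cap G_i|\le u_i$ for a partition $G_1,\dots,G_h$. Put $K=\sum_i u_i$, and add $u_i-\ell_i$ dummy elements of zero weight and value to $G_i$. Let $M_2$ be the partition matroid with capacities $u_i$. Let $M_1$ be the direct sum of $M$ and the uniform matroid of rank $K-k$ on the dummies. The common bases are exactly the fair bases padded with dummies.

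Independent sets are handled by trying every truncation of $M$. A second attribute is handled by trying every size $k$, since the $k$-sets meeting its quotas are the bases of a matroid (El Halabi et al., 2020).

We use the following known results.

**Lemma 2.1 (Edmonds, 1970; Grötschel et al., 1988).** *The vertices of $P$ are the indicator vectors of the common bases. In polynomial time, one can find an optimal vertex for a linear objective over $P$ intersected with explicit linear constraints, write a rational point of $P$ as a convex combination of common bases, and minimize a submodular function.*

An *$(s,\alpha)$ orienteering routine*, with $\alpha\ge1$, receives a digraph with nonnegative integer arc lengths, a root, a length bound $H$, and a monotone submodular function on the vertices. It returns a closed walk through the root of length at most $H$. The value of its vertex set is at least $1/\alpha$ times that of any such walk with at most $s$ arcs.

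**Lemma 2.2 (Orienteering subroutine).** *For $s\ge2$, there is an $(s,O(\log s))$ routine running in time $(nH)^{O(\log s)}$ (Chekuri & Pál, 2005), and one running in polynomial time (arXiv:2612.31745, Theorem 3(i)).*

Throughout, $s=2K$. If $M_2$ is a partition matroid with $h$ parts, we take $s=2\min\{h,K\}$.

## 3 Rounding Half-Integral Points

### 3.1 The block graph

Let $x\in P$ have coordinates in $\{0,\frac12,1\}$. A set $U$ is *$i$-tight* if $x(U)=r_i(U)$. The *$i$-blocks* are the classes of elements that no $i$-tight set separates.

**Lemma 3.1 (Local moves).** *The blocks can be computed in polynomial time, and each $i$-block is a difference of nested $i$-tight sets. Elements with integral coordinates form singleton blocks, and all other blocks have even size. Choose at most one ordered pair $(a,b)$ of distinct elements in each $i$-block. Then*

$$x+\tfrac12\sum_{(a,b)}(\mathbf 1_a-\mathbf 1_b)\in P_i .$$

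The *block graph* $G(x)$ is the bipartite multigraph whose two sides are the nonsingleton $1$-blocks and $2$-blocks. Each element with $x_e=\frac12$ is an edge joining its two blocks. Cycles have no repeated vertices, and two parallel edges form a cycle. If $A,A'$ are the two classes of alternate edges of a cycle, Lemma 3.1 gives

$$x\pm\tfrac12(\mathbf 1_A-\mathbf 1_{A'})\in P. \tag{3.1}$$

**Lemma 3.2 (Edges of $P$).** *If $m$ is the midpoint of an edge of $P$ with endpoints $S,S'$, then $G(m)$ is a single cycle alternating between $S'\setminus S$ and $S\setminus S'$.*

A *closed trail* is a closed walk with distinct edges. A *visit* is a passage through a vertex, from one edge of the trail to the next. A partition $(J,J')$ of the trail's edges is *clean* if, at each vertex, either no visit changes parts or exactly two do, one in each direction.

**Lemma 3.3 (Trails).** *Let a closed trail have nonnegative edge values with total $q>0$. In polynomial time, one can find either a cycle of value at least $3q/4$ that uses edges of the trail in their original directions, or a clean partition whose parts both have value at least $q/4$.*

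### 3.2 Analysis of the rounding

The following lemma is the core of the paper. We use it both to split an optimal solution and to reassemble the algorithm's solution. Complete proofs are in Appendix A.

**Lemma 3.4 (Dichotomy).** *Let $x\in P$ be half-integral, and let $p\ge0$ vanish outside its support. In polynomial time, one can find either*

*(a) a common base $T$ with $c(T)\le\frac{20}{11}c(x)$ and $p(T)\ge p(N)/60$; or*

*(b) a cycle of $G(x)$ with an alternate class $A$ such that $p(A)\ge\frac35p(N)$.*

Markov's inequality alone just fails here. In a decomposition of $x$, a valuable element may appear with probability $1/2$, while the bases of excess above $2c(x)$ have total probability almost $1/2$. The proof finds a valuable closed trail in $G(x)$. If the trail yields no valuable cycle, a clean partition raises many probabilities from $1/2$ to $2/3$ at almost no cost, and Markov's inequality then suffices.

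**Theorem 3.1.** *Given a half-integral $x\in P$, one can find in polynomial time a common base $T$ with*

$$c(T)\le2c(x)\qquad\text{and}\qquad f(T)\ge f(\operatorname{supp}x)/60 .$$

*Proof.* Apply Lemma 3.4 to the linearization of $f$ on $\operatorname{supp}x$. Case (a) is immediate. In case (b), let $x^\pm$ be the points in (3.1). Then $c(x^+)=2c(x)-c(x^-)\le2c(x)$. Every base in a decomposition of $x^+$ contains $A$, so the cheapest one suffices. □

The factor $2$ cannot be reduced. Consider the two perfect matchings of an even cycle, one free and worthless, the other costly and valuable.

## 4 An Approximation Framework for Exact Budgets

A *slack solver* with factor $\kappa\ge1$ receives two matroids with a common base, $w$, $f$, and an integer allowance $\sigma\ge0$. It returns a common base of excess at most $\sigma$. Its value is at least $f(T)/\kappa$ for every common base $T$ of excess at most $10\sigma/11$. Excess is measured from the cheapest common base of the instance that the solver receives.

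For distinct $a,b\in N$, an *$(a,b)$-base* is a set $I\subseteq N\setminus\{a,b\}$ such that $I+a$ is a base of $M_1$ and $I+b$ is a base of $M_2$. When such sets exist, they are exactly the common bases of $(M_1/a)\setminus b$ and $(M_2/b)\setminus a$. Let $\mu(a,b)$ be their minimum weight, or $+\infty$ if there are none. Put

$$\sigma(a,b)=B+w(C)-w(a)-w(b)-\mu(a,b)-\mu(b,a).$$

**Algorithm 1** Exact-budget reduction

1. Record $C$. For each $e$, record a cheapest common base containing $e$, if one fits the budget.
2. Record the output of the slack solver with allowance $R$.
3. For each ordered pair $(a,b)$ with $\sigma(a,b)\ge0$:
   - Run the slack solver on the $(a,b)$-bases with allowance $\sigma(a,b)$, obtaining $\widehat I$.
   - Compute a cheapest $(b,a)$-base $I_0$.
   - Round $\widehat x=\frac12(\mathbf 1_{\widehat I}+\mathbf 1_{I_0}+\mathbf 1_a+\mathbf 1_b)$ by Theorem 3.1 and record the result.
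4. Return the recorded set $\widehat S$ of largest value.

**Lemma 4.1 (Exact feasibility).** *Every recorded set is a common base of weight at most $B$.*

*Proof.* Only step 3 needs an argument. The point $\widehat x$ is the midpoint of the $M_1$-bases $\widehat I+a$ and $I_0+b$. It is also the midpoint of the $M_2$-bases $\widehat I+b$ and $I_0+a$. Hence it is a half-integral point of $P$. Moreover,

$$2w\cdot\widehat x\le\mu(a,b)+\sigma(a,b)+\mu(b,a)+w(a)+w(b)=B+w(C).$$

Thus $2c(\widehat x)\le R$, and Theorem 3.1 applies. □

**Lemma 4.2 (Splitting the optimum).** *At least one of the following holds.*

*(i) Some $e\in O$ has $f(\{e\})\ge\mathrm{opt}/10$.*

*(ii) Some common base has excess at most $10R/11$ and value at least $\mathrm{opt}/60$.*

*(iii) There are an $(a,b)$-base $I$ and a $(b,a)$-base $I'$, each of value at least $\mathrm{opt}/10$, with*

$$w(I)+w(I')+w(a)+w(b)\le B+w(C).$$

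The proof applies Lemma 3.4 to the midpoint of $O$ and $C$ and cuts the resulting cycle at two edges.

**Theorem 4.1.** *Algorithm 1 makes $O(n^2)$ calls to the slack solver, otherwise runs in polynomial time, and returns a feasible set with $f(\widehat S)\ge\mathrm{opt}/(600\kappa)$.*

*Proof.* Steps 1 and 2 handle cases (i) and (ii). In case (iii),

$$\big(w(I)-\mu(a,b)\big)+\big(w(I')-\mu(b,a)\big)\le\sigma(a,b).$$

Both terms are nonnegative. By symmetry, assume that the first is at most $\sigma(a,b)/2$. Then $f(\widehat I)\ge\mathrm{opt}/(10\kappa)$, and rounding loses a further factor of at most $60$. □

## 5 A Local Search Algorithm with Slack

### 5.1 Update rule and target selection

In this section, $C$ and $c$ refer to the instance given to the slack solver, whose rank is at most $K$. Since excesses are integers, we may replace $\sigma$ by $\max\{\sigma,\frac12\}$. For a guess $V>0$ of the benchmark value, set

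$$\theta=\frac{V}{20000\,\alpha},\qquad\tau=\frac{100\,\theta}{\sigma}.$$

Here $\theta$ is the target value and $\tau$ is the price of one unit of weight. For additive $f$, we take $\alpha=2$.

The search maintains a common base $S$ and a vector $\nu\ge0$ supported on $S$, with three invariants:

- (I1) $\nu(U)\le f(U)$ for all $U$.
- (I2) $S$ minimizes $\tau w(T)-\nu(T)$ over common bases $T$.
- (I3) $\nu(S)<\theta$.

Comparing $S$ with $C$ in (I2) gives $\tau c(S)\le\nu(S)<\theta$.

Let $g=f(\cdot\mid S)$. Give each element a length: $\lambda(e)=\tau w(e)$ for $e\notin S$, and $\lambda(e)=\nu(e)-\tau w(e)$ for $e\in S$. By (I2), every common base $T$ satisfies

$$\lambda(S\triangle T)=\tau\big(c(T)-c(S)\big)+\nu(S\setminus T)\ge0. \tag{5.1}$$

For $e\in S$ and $e'\notin S$, the *exchange graph* has an arc $e\to e'$ if $S-e+e'$ is a base of $M_1$, and an arc $e'\to e$ if it is a base of $M_2$. For a closed walk $W$, the length $\lambda(W)$ counts vertices with multiplicity, whereas $g(W)$ is the value of its vertex set. Call $(W,L)$ *useful* if $W$ has at most $n^2$ arcs and

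$$\frac{92\theta}{Ks}\le L\le92\theta,\qquad\lambda(W)\le1.01L,\qquad g(W)\ge50L .$$

**Algorithm 2** Local search for a guess $V$

1. Set $S\leftarrow C$ and $\nu\leftarrow0$.
2. If $f(S)\ge\theta$, return $S$.
3. Search for a useful pair as in Lemma 5.2. If none is found, return $S$.
4. Convert the pair to a base $T$ by Lemma 5.3. If $f(T)\ge\theta$, return $T$.
5. Let $\nu'$ equal $\nu$ on $S\cap T$, the linearization of $g$ on $T\setminus S$, and zero elsewhere.
6. Replace $S$ by a common base minimizing $\tau w-\nu'$, and $\nu$ by the restriction of $\nu'$ to it. Go to step 2.

The slack solver runs Algorithm 2 for every positive $V=2^jf(\{e\})$, with $e\in N$ and integer $0\le j\le\log_2K$. It returns the best of $C$ and these outputs.

### 5.2 Approximation analysis

**Lemma 5.1 (Walk decomposition).** *Given a closed walk $W$ with $2r>0$ arcs, one can compute common bases $T_k$ and numbers $\beta_k\ge0$ with $\sum_k\beta_k=r$ such that, for every $e$, the sum $\sum_{k:\,e\in S\triangle T_k}\beta_k$ is the number of visits to $e$. In particular, $\lambda(W)=\sum_k\beta_k\lambda(S\triangle T_k)\ge0$.*

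**Lemma 5.2 (Finding a walk).** *Suppose $f(S)<\theta$ and some common base $O'$ has $c(O')\le10\sigma/11$ and $f(O')\ge V$. Then a useful pair can be found with at most $K^2$ calls to an $(s,\alpha)$ routine, each with $H=101s$. For additive $f$, it can be found in deterministic polynomial time without the routine.*

**Lemma 5.3 (From a walk to a base).** *From a useful pair $(W,L)$, one can compute a common base $T$ with $c(T)\le\sigma$ and $g(T)-\lambda(S\triangle T)\ge L/n^2$.*

The walk may repeat vertices and need not be a valid exchange. The unused part of the allowance lets us discard the long bases in its decomposition while still covering every visited element.

**Theorem 5.1.** *The procedure above is a slack solver with $\kappa=40000\alpha$. Each run of Algorithm 2 makes at most $Ksn^2$ updates.*

The proof shows that $\nu(S)-\tau c(S)$ rises by at least $L/n^2$ in every update.

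**Theorem 5.2 (Main result).** *Given an $(s,\alpha)$ orienteering routine, polynomially many calls and polynomial additional time suffice to find a common base $\widehat S$ with*

$$w(\widehat S)\le B\qquad\text{and}\qquad f(\widehat S)\ge\frac{\mathrm{opt}}{2.4\cdot10^7\,\alpha}.$$

*In particular:*

1. *With Lemma 2.2, BCB has a polynomial-time $\Omega(1/\log K)$ approximation.*
2. *With Lemma 2.2, budgeted fair selection with $h$ groups, together with a matroid constraint or quotas on a second attribute, has a polynomial-time $\Omega(1/\log(h+1))$ approximation.*
3. *For nonnegative additive $f$, BCB has a deterministic polynomial-time constant-factor approximation.*

*Proof.* Combine Theorems 4.1 and 5.1. The minors used by Algorithm 1 increase neither the rank nor the number of parts of a partition matroid. □

If the routine is randomized, repeating each call gives the value guarantee with high probability. For a guarantee in expectation, first truncate $g$ at the value sought and double $\alpha$. Feasibility never depends on the routine's success.

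The dependence on orienteering is necessary.

**Theorem 5.3 (Converse).** *Directed submodular orienteering with $n$ vertices and at most $s$ arcs per walk reduces, preserving values, to BCB for two partition matroids of rank $O(sn)$ with unit capacities.*

Thus the two problems have the same approximability, up to a constant factor and a polynomial change in size. In particular, the almost logarithmic hardness of orienteering (Chekuri & Pál, 2005) transfers to BCB.

## 6 Conclusion

Exact feasibility under quotas and a budget extends to the common bases of any two matroids, with a guarantee of the same order as the best one we know without a budget. The key is to work with half-integral points, whose block graphs let a solution be cut and reassembled without any overspend. We leave open whether additive objectives admit an approximation scheme, and what can be achieved in a few streaming passes.

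## References

Anonymous. Improved streaming fair submodular maximization under a knapsack constraint: Application to budgeted fair influence maximization. Submission to ICLR 2027, 2026.

arXiv:2612.31745. Group Steiner tree and directed submodular orienteering. Preprint.

arXiv:2612.42921. A $(1-1/e-\varepsilon)$ FPT approximation for submodular maximization over matroid intersections, and applications. Preprint.

A. Berger, V. Bonifaci, F. Grandoni, and G. Schäfer. Budgeted matching and budgeted matroid intersection via the gasoline puzzle. *Mathematical Programming*, 2011.

A. Blum, S. Chawla, D. Karger, T. Lane, A. Meyerson, and M. Minkoff. Approximation algorithms for orienteering and discounted-reward TSP. *SIAM Journal on Computing*, 2007.

R. Brualdi. Comments on bases in dependence structures. *Bulletin of the Australian Mathematical Society*, 1969.

P. Camerini, G. Galbiati, and F. Maffioli. Random pseudo-polynomial algorithms for exact matroid problems. *Journal of Algorithms*, 1992.

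C. Chekuri and M. Pál. A recursive greedy algorithm for walks in directed graphs. *FOCS*, 2005.

C. Chekuri, L. Rohwedder, N. Singer, J. Vondrák, and R. Zenklusen. Submodular maximization over bipartite perfect matchings and matroid intersection bases. arXiv:2609.21696, 2026.

S. Cui, K. Han, S. Tang, F. Li, and J. Luo. Fairness in streaming submodular maximization subject to a knapsack constraint. *KDD*, 2024.

A. Dürr, N. El Maalouly, and L. Wulf. An approximation algorithm for the exact matching problem in bipartite graphs. *APPROX*, 2023.

J. Edmonds. Submodular functions, matroids, and certain polyhedra. *Combinatorial Structures and Their Applications*, 1970.

M. El Halabi, S. Mitrović, A. Norouzi-Fard, J. Tardos, and J. Tarnawski. Fairness in streaming submodular maximization: Algorithms and hardness. *NeurIPS*, 2020.

M. El Halabi, F. Fusco, A. Norouzi-Fard, J. Tardos, and J. Tarnawski. Fairness in streaming submodular maximization over a matroid constraint. *ICML*, 2023.

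M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

J. Lee, M. Sviridenko, and J. Vondrák. Submodular maximization over multiple matroids via generalized exchange properties. *Mathematics of Operations Research*, 2010.

L. Li, C. Xu, L. Yang, and R. Zhang. Fair submodular maximization over a knapsack constraint. *IJCAI*, 2025.

## A Complete Proofs

### A.1 Proof of Lemma 3.1

Fix $i$. By submodularity, tight sets are closed under union and intersection. Take a maximal chain $\varnothing=U_0\subset\dots\subset U_k=N$ of tight sets, and put $D_j=U_j\setminus U_{j-1}$. If a tight set $U$ separated two elements of $D_j$, then $U_{j-1}\cup(U\cap U_j)$ would extend the chain. Hence the $D_j$ are exactly the blocks. Whether two elements are separated can be tested by minimizing $r_i(U)-x(U)$ over sets containing one but not the other.

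If $x_e=1$, then $\{e\}$ is tight. If $x_e=0$, then $N-e$ is tight. In both cases $\{e\}$ is a block. Every other block consists of half-valued elements and has an integer sum, so its size is even.

Let $y$ be the modified vector. For every $A\subseteq D_j$,

$$y(A)\le r_i(U_{j-1}\cup A)-r_i(U_{j-1}).$$

For $A=\varnothing$ or $A=D_j$, this is an equality. For any other $A$, the set $U_{j-1}\cup A$ is not tight. Then $x$ satisfies the inequality with slack at least $\frac12$, while $y(A)\le x(A)+\frac12$. By submodularity, every $U\subseteq N$ therefore satisfies

$$y(U)=\sum_jy(U\cap D_j)\le\sum_j\big(r_i(U\cap U_j)-r_i(U\cap U_{j-1})\big)=r_i(U).$$

Also $y(N)=K$, so $y\in P_i$. □

### A.2 Proof of Lemma 3.2

The edge set of $G(m)$ is $S\triangle S'$. Every vertex has degree at least two, so there is a cycle, with alternate classes $A,A'$. The two points in (3.1) lie in $P$ and have midpoint $m$. An edge of $P$ is a face, so both points lie on it. Thus $\mathbf 1_A-\mathbf 1_{A'}=\pm(\mathbf 1_{S'}-\mathbf 1_S)$, which proves the claim. □

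### A.3 Proof of Lemma 3.3

A *loop* is a possibly empty run of consecutive edges of the trail that starts and ends at the same vertex. If some loop has value in $[q/4,3q/4]$, it and its complement form the required clean partition. Assume therefore that every loop is either *light*, with value below $q/4$, or has value above $3q/4$.

We maintain disjoint light loops whose deletion leaves a nonempty closed trail $Z$, with one loop at each visit of $Z$. Initially all these loops are empty.

Suppose $Z$ visits a vertex twice, with loops $L_1,L_2$ at these visits. The original trail is then a cyclic concatenation $L_1XL_2Y$, where $X,Y$ are loops that both contain edges of $Z$. Together $X$ and $Y$ have value above $q/2$. Hence one of them, say $Y$, is not light and has value above $3q/4$. Replace all maintained loops inside $L_1XL_2$ by this single light loop. This shortens $Z$, so the process ends with $Z$ a cycle.

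If the deleted loops have total value below $q/4$, return $Z$. Otherwise, add them to $J$ one at a time until its value reaches $q/4$. Its value is then below $q/2$. Parts change only at the two ends of each chosen nonempty loop, and different loops sit at different vertices of $Z$. Hence $J$ and its complement form a clean partition. □

### A.4 Proof of Lemma 3.4

If $p=0$, return $C$. Otherwise scale so that $p(N)=1$, and write $\rho=c(x)$.

**Step 1: an edge of $P$.** Let $\Psi$ consist of the points of $P$ that have the same sum as $x$ on every block. Equivalently, $\Psi$ is the face on which all sets tight at $x$ remain tight. Compute an optimal vertex $y$ of

$$\max\{p\cdot y:\ y\in\Psi,\ c(y)\le\rho\}.$$

Then $p\cdot y\ge p\cdot x\ge\frac12$. If $y$ is a vertex of $\Psi$, it gives (a). Otherwise it lies inside an edge of $\Psi$:

$$y=(1-t)\mathbf 1_S+t\mathbf 1_{S'},\qquad 0\le c(S)<\rho=c(y)<c(S').$$

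If $p(S)\ge1/20$, then $S$ gives (a). Otherwise put $q=p(S'\setminus S)\le1$. From $\frac12\le p(S)+tq$ we get $tq\ge9/20$, so both $t$ and $q$ are at least $9/20$.

If $t\ge11/20$, then $c(S')\le\rho/t\le20\rho/11$, and $S'$ gives (a). We may therefore assume $9/20\le t\le11/20$. It follows that

$$q\ge\frac9{11},\qquad c(S)+c(S')\le\frac{20}{9}\rho. \tag{A.1}$$

**Step 2: a closed trail.** Let $m$ be the midpoint of $S$ and $S'$. By Lemma 3.2, $G(m)$ is a cycle. Orient it so that the edges of $S'\setminus S$ go from side 1 to side 2.

Since $m\in\Psi$, each block of $m$ lies inside a block of $x$. Hence this cycle is a closed trail in $G(x)$. Its visits to side $i$ are exactly the two-element $i$-blocks of $m$.

Give an edge $e$ the value $p(e)$ if $e\in S'\setminus S$, and zero otherwise. Apply Lemma 3.3. If it returns a cycle, the edges from side 1 to side 2 form an alternate class of value at least $3q/4\ge27/44>3/5$. This is (b).

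**Step 3: a better fractional point.** Otherwise we have a clean partition $(J,J')$ of $S\triangle S'$. Since

$$\mathbf 1_{S\triangle J}+\mathbf 1_{S\triangle J'}=\mathbf 1_S+\mathbf 1_{S'},$$

we may assume by (A.1) that $c(S\triangle J)\le10\rho/9$. The set $S\triangle J$ need not be a base. We claim, however, that

$$z=\tfrac13\mathbf 1_{S\triangle J}+\tfrac23x\in P.$$

Fix $i$. A visit to side $i$ consists of one edge of $S\setminus S'$ and one of $S'\setminus S$, always in the same order. If the visit does not change parts, $S\triangle J$ contains exactly one of its edges. If it changes parts, $S\triangle J$ contains both edges or neither, depending on the direction of the change.

By cleanness, each $i$-block of $x$ has either no such exceptional visit or exactly one of each kind. In the latter case, choose $a$ from the full visit and $b$ from the empty one.

Remove all these elements $a$ from $S\triangle J$ and insert all the elements $b$. The resulting set $Q_i$ consists of $S\cap S'$ and exactly one element of every two-element $i$-block of $m$. By Lemma 3.1 applied to $m$, it is a base of $M_i$. Now

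$$z=\tfrac13\mathbf 1_{Q_i}+\tfrac23\Big(x+\tfrac12\sum_{(a,b)}(\mathbf 1_a-\mathbf 1_b)\Big).$$

The vector in parentheses lies in $P_i$ by Lemma 3.1 applied to $x$. This proves the claim.

**Step 4: choosing a base.** We have $c(z)\le\frac{10}{27}\rho+\frac23\rho=\frac{28}{27}\rho$. On $X=J\cap S'$ we have $z_e=\frac23$, and $p(X)\ge q/4\ge9/44$.

Decompose $z$ into common bases, and let $T$ be a random base from this decomposition. Since $c\ge0$ on $P$ and $\rho>0$, Markov's inequality gives

$$\Pr\big[c(T)>\tfrac{20}{11}\rho\big]\le\tfrac{77}{135}.$$

Therefore

$$\mathbb E\Big[p(T\cap X)\,\mathbf 1\{c(T)\le\tfrac{20}{11}\rho\}\Big]\ge\Big(\frac23-\frac{77}{135}\Big)\frac9{44}=\frac{13}{660}>\frac1{60}.$$

Some base in the decomposition gives (a). All steps take polynomial time by Lemmas 2.1, 3.1, and 3.3. □

### A.5 Proof of Lemma 4.2

Let $x=\frac12(\mathbf 1_O+\mathbf 1_C)$, so $c(x)\le R/2$. Apply Lemma 3.4 with the linearization $p$ of $f$ on $O$. Its case (a) gives (ii).

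Otherwise we have a cycle with an alternate class $A$ such that $p(A)\ge3\,\mathrm{opt}/5$. Orient the cycle so that the edges of $A$ go from side 1 to side 2. If (i) fails, every element has $p(e)<\mathrm{opt}/10$.

Choose any $a\in A$. Collect the following edges of $A$ until their value reaches $\mathrm{opt}/10$, and let $b$ be the next edge of $A$. The collected edges have value below $\mathrm{opt}/5$, so the edges of $A$ after $b$ and before $a$ have value above $\mathrm{opt}/5$.

Deleting $a$ and $b$ thus leaves two paths, each carrying $A$-value at least $\mathrm{opt}/10$. Let $\Gamma$ be the path containing the side-1 end of $a$ and the side-2 end of $b$. Let $\Gamma'$ be the other path.

At each vertex of $\Gamma$, raise its cycle edge in $A$ by $\frac12$ and lower its other cycle edge by $\frac12$. Do the opposite at each vertex of $\Gamma'$. Applying only the side-$i$ moves to $x$ gives a point $x^i\in P_i$, by Lemma 3.1. Outside $\{a,b\}$, the points $x^1$ and $x^2$ have a common restriction $y$, while

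$$(x^1_a,x^1_b)=(1,0),\qquad(x^2_a,x^2_b)=(0,1).$$

By Lemma 2.1 for the two minors, $y$ is a convex combination of $(a,b)$-bases. All of them contain the $A$-edges of $\Gamma$, on which $y=1$. Choose one, $I$, with $w(I)\le w\cdot y$.

Reversing all moves gives a vector $y'$ and a $(b,a)$-base $I'$ that contains the $A$-edges of $\Gamma'$ and has $w(I')\le w\cdot y'$. Outside $\{a,b\}$ we have $y+y'=2x$, and $x_a=x_b=\frac12$. Hence

$$w(I)+w(I')+w(a)+w(b)\le2w\cdot x\le B+w(C).$$

Since $f\ge p$ on all sets, this is (iii). □

### A.6 Proof of Lemma 5.1

The walk alternates between $r$ arcs of $M_1$ and $r$ arcs of $M_2$. Each arc of $M_i$ specifies a base $S-e+e'$ of $M_i$. Let $n_e$ be the number of visits to $e$. For either $i$, the average of these $r$ bases is

$$z=\mathbf 1_S+\frac1r\sum_{e\notin S}n_e\mathbf 1_e-\frac1r\sum_{e\in S}n_e\mathbf 1_e.$$

Thus $z\in P$. Write $z=\sum_k(\beta_k/r)\mathbf 1_{T_k}$ by Lemma 2.1. Comparing coordinates gives the stated identity, and (5.1) gives nonnegativity. □

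### A.7 Proof of Lemma 5.2

**A dense cycle exists.** For each matroid, the exchange arcs contain a perfect matching between $S\setminus O'$ and $O'\setminus S$ (Brualdi, 1969). Hence $S\triangle O'$ can be partitioned into at most $K$ directed cycles $Z_j$. Choose a partition with as many cycles as possible.

Every $Z_j$ has at most $s$ arcs. This is clear for $s=2K$. If $M_2$ is a partition matroid, each of its arcs stays within one part. A cycle cannot have two such arcs in the same part, since exchanging their heads would split it. So it has at most $2h$ arcs.

By (5.1) and (I3),

$$\sum_j\lambda(Z_j)\le\tau c(O')+\nu(S)\le\Big(\frac{1000}{11}+1\Big)\theta\le92\theta.$$

All terms are nonnegative by Lemma 5.1. Let $L_j$ be the least positive multiple of $92\theta/K$ that is at least $\lambda(Z_j)$. Then $L_j\le92\theta$ and $\sum_jL_j\le184\theta$. By submodularity,

$$\sum_jg(Z_j)\ge g(O')\ge V-\theta\ge10000\,\alpha\theta\ge50\alpha\sum_jL_j.$$

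Thus some cycle $Z$ and its rounded length $L$ satisfy $\lambda(Z)\le L$ and $g(Z)\ge50\alpha L$.

**Finding a walk.** Give each arc the length of its head. There are no negative cycles, so shortest-path potentials yield nonnegative arc lengths $\widehat\lambda$ with the same total on every closed walk.

Try every root in $S$ and every $L\in\{92\theta j/K:1\le j\le K\}$. Call the routine with objective $g$, arc lengths $\lceil100s\widehat\lambda/L\rceil$, and bound $101s$. For the right choices, $Z$ is within the bound. The returned walk $W$ then satisfies $\lambda(W)\le1.01L$ and $g(W)\ge50L$. It has at least one arc, because the root has $g$-value zero.

Cut $W$ at the first visit to each vertex, and erase closed subwalks within each piece. This leaves at most $n^2$ arcs, keeps the vertex set, and does not increase the length. The resulting pair is useful.

**Additive objectives.** Here $\alpha=2$. Use dynamic programming over the current vertex, the number of arcs, and the rounded length. It finds a closed walk with at most $s$ arcs and length at most $1.01L$ whose value, counted with multiplicity, is at least $g(Z)\ge100L$.

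Split this walk into at most $s$ cycles $W_j$, and put $L'_j=\max\{\lambda(W_j)/1.01,\ L/s\}$. Then $L/s\le L'_j\le L$ and $\sum_jL'_j\le2L$. Some $j$ has $g(W_j)\ge50L'_j$, so $(W_j,L'_j)$ is useful. □

### A.8 Proof of Lemma 5.3

Apply Lemma 5.1. Call $T_k$ *short* if $\lambda(S\triangle T_k)\le1.07L$. All these lengths are nonnegative, and their $\beta$-weighted sum is at most $1.01L$. Thus the other bases have total coefficient at most $101/107<19/20$.

Every visited element outside $S$ therefore lies in short bases of total coefficient at least $1/20$. Using the linearization of $g$ on these elements,

$$\sum_{k\text{ short}}\beta_k\big(g(T_k)-\lambda(S\triangle T_k)\big)\ge\frac{g(W)}{20}-1.01L\ge L.$$

Since $\sum_k\beta_k\le n^2$, some short base $T$ has $g(T)-\lambda(S\triangle T)\ge L/n^2$. By (5.1),

$$\tau c(T)\le\tau c(S)+1.07L\le\theta+1.07\cdot92\,\theta\le100\,\theta=\tau\sigma. \qquad\square$$

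### A.9 Proof of Theorem 5.1

The invariants hold initially. Consider an update from $(S,\nu)$ through $(T,\nu')$ to $(S^+,\nu^+)$. For every $U$,

$$\nu'(U)\le f(U\cap S)+f(U\setminus S\mid S)\le f(U),$$

which gives (I1). An update occurs only when $f(T)<\theta$. Thus $\nu^+(S^+)\le\nu'(N)=\nu'(T)<\theta$, which gives (I3). For every common base $U$,

$$\tau w(U)-\nu^+(U)\ge\tau w(U)-\nu'(U)\ge\tau w(S^+)-\nu^+(S^+),$$

which gives (I2). Every maintained $S$ has $c(S)<\sigma/100$, and every $T$ has $c(T)\le\sigma$. Hence every output is within the allowance.

By the choice of $S^+$ and by (5.1),

$$\nu^+(S^+)-\tau c(S^+)\ge\nu'(T)-\tau c(T)=\nu(S)-\tau c(S)+g(T)-\lambda(S\triangle T).$$

The potential $\nu(S)-\tau c(S)$ starts at zero, stays below $\theta$, and rises by at least $92\theta/(Ksn^2)$ per update. This bounds the number of updates.

Finally, let $O'$ be any common base with $c(O')\le10\sigma/11$ and $f(O')>0$. Its value lies between its largest singleton value and $K$ times that value. Hence some guess satisfies $f(O')/2\le V\le f(O')$. For this guess, Lemma 5.2 rules out a return in step 3. The output therefore has value at least $\theta\ge f(O')/(40000\alpha)$. □

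### A.10 Proof of Theorem 5.3

Add a zero-length loop at every vertex, and unroll the digraph into layers $0,\dots,s$. Keep only the root in the first and last layers. Paths from the first layer to the last correspond to closed walks through the root with at most $s$ original arcs.

Form a bipartite graph with an out-copy of every node except the last, and an in-copy of every node except the first. Each arc becomes an edge from the out-copy of its tail to the in-copy of its head, with weight equal to its length. Join the two copies of each interior node by an edge of weight zero. Since the layered graph is acyclic, the perfect matchings correspond exactly to the paths from the first layer to the last.

Define the value of an edge set as the orienteering objective on the original vertices that occur as heads of its arcs. This function is monotone and submodular, and the correspondence preserves both length and value. Perfect matchings are the common bases of two partition matroids with unit capacities and rank $O(sn)$. Taking $B=H$ completes the reduction. □
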